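# Lazy Bundle Method and the Deterministic Complexity of Nonsmooth Convex Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many function calls a deterministic method needs in nonsmooth convex multiobjective optimization when the objectives can be called one at a time. There are $m\ge2$ convex $L$-Lipschitz objectives on $\mathbb R^n$, and a call returns the value and a subgradient of one of them. We seek a point that is no worse than the starting point in any objective and is weakly Pareto optimal, up to $\varepsilon$, in the Euclidean ball of radius $R$ around the starting point. Let $\kappa=LR/\varepsilon\ge3$. For $n\ge\kappa^2$ we prove that the worst-case number of calls is $\Theta(m\kappa+\kappa^2)$, whereas calling all objectives at every trial point costs $\Theta(m\kappa^2)$. The upper bound is attained by a new lazy bundle method. In arbitrary dimension the number of calls is $m\min\{\kappa,n\}+\min\{\kappa^2,n\}$, up to a factor $O(\log^2\kappa)$ in either direction. The same bounds hold for minimizing the maximum of the $m$ functions over the ball.

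**Keywords:** Bundle methods, Descent methods, Multiobjective optimization, Nonsmooth optimization, Oracle complexity

## 1 Introduction

A design or a decision is often judged by several conflicting criteria [14]. The criteria may come from different simulations, each of them expensive and nonsmooth. The cost of improving a design is then measured by how many times each objective is evaluated.

Descent methods look for points that improve all objectives at once. For nonsmooth problems they are usually built on bundles of subgradients. The method of Kiwiel [8] and the multiobjective proximal bundle method (MPB) [13] evaluate every objective at every trial point. The multiple subgradient descent bundle method (MSGDB) of Wilppu, Karmitsa and Mäkelä [18] instead gives each objective its own trial points. Its authors count the calls of each objective separately, find that they exceed those of MPB, and leave their reduction to future work. This raises the question of how much can be gained, in principle, by calling the objectives separately.

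Suppose that there are $m\ge2$ convex $L$-Lipschitz objectives on $\mathbb R^n$ and that we want accuracy $\varepsilon$ in a ball of radius $R$. Let $\kappa=LR/\varepsilon\ge3$. The classical deterministic methods need $O(m\kappa^2)$ or $O(mn\log\kappa)$ calls [16]. For the closely related problem of minimizing the maximum of the objectives, Carmon, Jambulapati, Jin and Sidford [5] proved the lower bound $\Omega(m\kappa^{2/3}+\kappa^2)$ in high dimension. Asi et al. [1] matched it, up to logarithms, with a randomized method. Other ways of evaluating only some of the functions in each iteration are studied in [7, 15, 17]. For deterministic methods, which include the bundle methods above, we know of no dimension-free bound better than $O(m\kappa^2)$.

In this paper we settle the deterministic case. If $n\ge\kappa^2$, the optimal number of calls is
$$\Theta(m\kappa+\kappa^2).$$
Thus up to $\kappa$ objectives together cost only a constant factor more than a single one. In every dimension the optimal number is
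$$m\min\{\kappa,n\}+\min\{\kappa^2,n\}$$
up to a factor $O(\log^2\kappa)$. Both statements also hold for minimizing the maximum. For that problem they show that randomization gives a polynomial advantage: with $m=\lceil\kappa^{4/3}\rceil$ and $n\ge\kappa^2$, deterministic methods need order $\kappa^{7/3}$ calls, while the method of [1] needs $\kappa^2$ up to logarithms.

The upper bound comes from a new *lazy bundle method*. The objectives share their cuts, but each one is called only when its own test requires it. The method permits different Lipschitz constants and tolerances, with ratios $\kappa_i\ge1$. It calls objective $i$ at most $250\kappa_i+\nu_i$ times, where $\sum_i\nu_i/\kappa_i^2\le300$. The quadratic part of the work is therefore one budget shared by all the objectives.

We borrow several ideas. Levels and projections of a fixed center come from level bundle methods [9, 10]. Gaussian-weighted barycenters were used to control movement in [4]. Our test for calling an objective is related to Blackwell's approachability condition [2], and lazy evaluation has been used for smooth sums in [6]. The lower bound uses rounds that are too short to reach most of the functions, as Woodworth and Srebro [19] did for sums. The main new steps are Lemmas 3.2 and 4.2.

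Section 2 gives the model and the results that we quote. The method is described in Section 3. The lower bounds and the main result, Theorem 4.4, are proved in Section 4, and Section 5 concludes.

## 2 Preliminaries

We consider the problem
$$\min\ \{f_1(x),\dots,f_m(x)\}\qquad\text{s.t.}\quad x\in B,\tag{1}$$
where $B\subset\mathbb R^n$ is the closed Euclidean ball of radius $R$ around the starting point $x_0$. Each $f_i:\mathbb R^n\to\mathbb R$ is convex and $L_i$-Lipschitz and has a tolerance $\varepsilon_i>0$.

**Definition 2.1.** A point $\hat x\in B$ is a *solution* of (1) if $f_i(\hat x)\le f_i(x_0)$ for all $i$, and there is no $y\in B$ with $f_i(y)<f_i(\hat x)-\varepsilon_i$ for all $i$.

If $B$ contains every point that is no worse than $x_0$ in all objectives, then a solution is approximately weakly Pareto optimal in all of $\mathbb R^n$.

A *call* specifies an index $i$ and a point $x\in\mathbb R^n$. It returns $f_i(x)$ and a subgradient $\xi\in\partial f_i(x)$. An *instance* consists of the functions together with the choice of these subgradients. A *deterministic method* knows $m$, $n$, $B$ and all $L_i$ and $\varepsilon_i$. It chooses each call, and finally its output, as an arbitrary function of the earlier answers, and it stops on every instance. Only calls are counted.

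Put $\kappa_i=L_iR/\varepsilon_i$. If some $\kappa_i<1$, then $x_0$ is a solution, so we assume that all $\kappa_i\ge1$. After translating, scaling and calling each objective at $x_0$, we have
$$x_0=0,\qquad R=1,\qquad\varepsilon_i=1,\qquad L_i=\kappa_i,\qquad f_i(0)=0.$$
We use this normalization from now on. The *improvement function* [8, 13] and its minimum are
$$H(x)=\max_if_i(x),\qquad H^*=\min_{x\in B}H(x).$$

**Lemma 2.2.** *If $\hat x\in B$ and $H(\hat x)\le\min\{0,H^*+1\}$, then $\hat x$ is a solution.*

*Proof.* We have $f_i(\hat x)\le0=f_i(0)$ for all $i$. A point $y\in B$ with $f_i(y)<f_i(\hat x)-1$ for all $i$ would satisfy $H(y)<H(\hat x)-1\le H^*$, which is impossible. □

We need two facts about log-concave measures. The first is a case of the Brascamp–Lieb inequality, and the second is Grünbaum's inequality.

**Theorem 2.3.** [3, 12] *Let $Y$ have density proportional to $\exp(-\lambda\|y\|^2+a^Ty)$ on a convex body, where $\lambda>0$. Then $\operatorname{Var}(v^TY)\le1/(2\lambda)$ for every unit vector $v$. Moreover, every closed halfspace containing $\mathbb EY$ has probability at least $1/\mathrm e$.*

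A *sign matrix* is a random matrix with independent entries uniform on $\{-1,1\}$. The *Gaussian width* of a set $A$ is $w(A)=\mathbb E\sup_{x\in A}g^Tx$, where $g$ is a standard Gaussian vector.

**Theorem 2.4.** [11] *There is an absolute constant $C_1\ge1$ with the following property. Let $G$ be an $r\times n$ sign matrix, $A$ a nonempty set of unit vectors and $u\ge0$. With probability at least $1-2\exp(-u^2)$,*
$$\sup_{x\in A}\big|\,\|Gx\|-\sqrt r\,\big|\le C_1\big(w(A)+u\big).$$

Fix $\gamma=1/(4C_1)$. Taking $u=\gamma\sqrt r$ and $u=\sqrt n$, respectively, gives two consequences.

* **(S1)** If $w(A)\le\gamma\sqrt r$, then $\|Gx\|^2\ge r/4$ for all $x\in A$, with probability at least $1-2\exp(-\gamma^2r)$.
* **(S2)** If $r\le n$, then $\|G\|\le\sqrt n/\gamma$, with probability at least $1-2\exp(-n)$.

## 3 Methods

We first treat a fixed level $b\in\mathbb R$ and an accuracy $\delta\ge1/9$. The aim is either to certify that $H^*>b$ or to find $\bar x\in B$ with $H(\bar x)\le b+3\delta$. A search over the levels then solves (1).

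### 3.1 The bundle and its center

A call of $f_i$ at $x$ gives the *cut*
$$f_i(x)+\xi^T(y-x)\le b+\delta,\tag{2}$$
which holds for every $y$ with $H(y)\le b+\delta$. Let $D$ be the set of points of $B$ that satisfy the cuts in the bundle. We attach to $D$ a *center* $x(D)$ and a *progress value* $\sigma(D)$ by one of two rules.

* *Projection rule.* The center is the point of $D$ of minimum norm, and $\sigma(D)=\|x(D)\|^2$. We put $\sigma(\emptyset)=\infty$.
* *Barycenter rule.* Let $\kappa_{\max}=\max_i\kappa_i$ and $\lambda=n\ln(18\kappa_{\max})$, and let $\mu$ have density $\exp(-\lambda\|y\|^2)$. The center is the barycenter of $\mu$ on $D$, and $\sigma(D)=\lambda^{-1}\ln(\mu(B)/\mu(D))$. We put $\sigma(D)=\infty$ if $\mu(D)=0$.

The projection rule requires only a quadratic program and gives the dimension-free bound. The barycenter rule improves the bound in moderate dimension. Under both rules $x(B)=0$ and $\sigma(B)=0$, and $x(D)\in D$ whenever $\sigma(D)<\infty$.

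**Lemma 3.1.** *Both rules have the following properties.*

1. *If $D'\subset D$ and $\sigma(D')<\infty$, then*
$$\|x(D')-x(D)\|^2\le\sigma(D')-\sigma(D).\tag{3}$$
2. *If $H^*\le b$, then $\sigma(D)\le2$.*

*Proof.* Write $x=x(D)$ and $x'=x(D')$. Under the projection rule, $x'\in D$ gives $x^T(x'-x)\ge0$, which is (3). If $H^*\le b$, then $D\ne\emptyset$ and $\sigma(D)\le1$.

Consider the barycenter rule, and let $Y$ have the law of $\mu$ conditioned on $D$. For a unit vector $v$, the function $u\mapsto\ln\mathbb E\exp(uv^T(Y-x))$ vanishes at zero together with its derivative. Its second derivative is a variance of the kind in Theorem 2.3, so the function is at most $u^2/(4\lambda)$. Restricting the expectation to $D'$ and applying Jensen's inequality gives
$$\ln\frac{\mu(D')}{\mu(D)}+uv^T(x'-x)\le\frac{u^2}{4\lambda}.$$
The choice $uv=2\lambda(x'-x)$ yields (3).

Finally, let $y^*\in B$ satisfy $H(y^*)\le b$, and put $r=1/(18\kappa_{\max})$. The ball $(1-r)y^*+rB$ lies in $B$, and on it $H\le b+2r\kappa_{\max}\le b+\delta$. Hence it lies in $D$, and
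$$\mu(D)\ge\exp(-\lambda)\,r^n\mu(B)=\exp(-2\lambda)\,\mu(B).\qquad\square$$

### 3.2 Lazy bundle method

We do not try to find one point at which all objectives have been checked. Instead, objective $i$ keeps an *anchor* $z_i$, which is the latest center at which its value was acceptable. The method runs an artificial clock from $0$ to $1$ and returns the time average of the centers. By convexity, $f_i$ is acceptable at the time average of its anchors. It is therefore enough to keep these two averages close.

A *drift vector* $d_i$ records their accumulated difference, with a correction whenever the anchor moves. Objective $i$ is called only when waiting would make the drift grow too fast.

**Algorithm 1.** Lazy bundle method for a level $b$ and accuracy $\delta$

Step 1: (*Initialization*) Set $D=B$, $x=0$, $\bar x=0$ and $\tau=0$. For all $i$ set $d_i=0$ and $\theta_i=\delta/(4\kappa_i)$, and leave $z_i$ undefined.

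Step 2: (*Selection*) Objective $i$ is *due* if $z_i$ is undefined or
$$d_i^T(x-z_i)\ge\theta_i^2.\tag{4}$$
If no objective is due, go to Step 5. Otherwise call the first due objective $f_i$ at $x$. If $f_i(x)>b+2\delta$, go to Step 4.

Step 3: (*Anchor step*) If $z_i$ is defined, replace $d_i$ by $d_i-\theta_i(x-z_i)$. Set $z_i=x$ and go to Step 2.

Step 4: (*Null step*) Intersect $D$ with the cut (2). If $\sigma(D)>2$, stop and report $H^*>b$. Otherwise set $x=x(D)$ and go to Step 2.

Step 5: (*Averaging*) Find the largest $t\in[0,1-\tau]$ such that
$$\big(d_i+t(x-z_i)\big)^T(x-z_i)\le\theta_i^2\quad\text{for all }i.\tag{5}$$
Add $t$ to $\tau$, add $tx$ to $\bar x$, and add $t(x-z_i)$ to each $d_i$. If $\tau=1$, stop and return $\bar x$. Otherwise go to Step 2.

One inequality bounds both the drift and the number of anchor steps.

**Lemma 3.2.** *Let $s_i$ be the number of anchor steps of objective $i$ so far, not counting the first. At all times,*
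$$\|d_i\|^2+2\theta_i^3s_i\le4\theta_i^2.$$

*Proof.* Write $v=x-z_i$. By (5), an averaging step increases $\|d_i\|^2$ by
$$2t\,d_i^Tv+t^2\|v\|^2\le2t\theta_i^2.$$
The step lengths sum to at most $1$, so these steps contribute at most $2\theta_i^2$.

By (4), an anchor step other than the first changes $\|d_i\|^2$ by
$$-2\theta_id_i^Tv+\theta_i^2\|v\|^2\le-2\theta_i^3+\theta_i^2\|v\|^2.$$
Here $v$ is the difference of two consecutive anchors. The anchors are centers of nested sets with progress values in $[0,2]$. By (3), the terms $\|v\|^2$ therefore sum to at most $2$. Adding all the changes proves the claim. □

**Theorem 3.3.** *With either rule, Algorithm 1 stops. It either reports correctly that $H^*>b$ or returns $\bar x\in B$ with $H(\bar x)\le b+3\delta$. It calls objective $i$ at most $2+8\kappa_i/\delta+\nu_i$ times, where the integers $\nu_i\ge0$ satisfy*
$$\sum_i\frac{\nu_i}{\kappa_i^2}\le\frac2{\delta^2}.$$
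*With the barycenter rule, also $\sum_i\nu_i\le5\lambda$.*

*Proof.* Let $\nu_i$ count the null steps of objective $i$ after which the algorithm continues. In such a step $f_i(x)>b+2\delta$, and the new center $x'$ satisfies (2). Since $\|\xi\|\le\kappa_i$, we get $\|x'-x\|>\delta/\kappa_i$. By (3), the progress value grows by more than $\delta^2/\kappa_i^2$. It stays in $[0,2]$, which gives the first bound on the $\nu_i$.

With the barycenter rule, the cut removes a closed halfspace containing the barycenter. By Theorem 2.3, the progress value grows by at least $-\lambda^{-1}\ln(1-1/\mathrm e)>2/(5\lambda)$. This gives the second bound.

Lemma 3.2 gives $s_i\le2/\theta_i=8\kappa_i/\delta$. The only other calls of $f_i$ are its first anchor step and possibly a final null step. After an averaging step with $\tau<1$, equality holds in (5) for some $i$, and that objective is due. Hence the algorithm stops. A report in Step 4 is correct by Lemma 3.1.

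Suppose that $\bar x$ is returned. It is a convex combination of centers, so it lies in $B$. Let $\bar z_i$ be the sum of $tz_i$ over the averaging steps. By convexity, $f_i(\bar z_i)\le b+2\delta$. The corrections in Step 3 telescope, so at the end
$$d_i=\bar x-\bar z_i-\theta_i\big(z_i^{\rm last}-z_i^{\rm first}\big).$$
Lemma 3.2 gives $\|d_i\|\le2\theta_i$, and the anchors lie in $B$. Thus $\|\bar x-\bar z_i\|\le4\theta_i=\delta/\kappa_i$, and $f_i(\bar x)\le b+3\delta$. □

With the projection rule, the bundle can be limited to $m+2$ inequalities. At a null step, keep only the new cut and the aggregate inequalities $z^T(y-z)\ge0$, where $z$ runs through the current center and the defined anchors. Each aggregate inequality holds on the set of which $z$ was the center. By induction it therefore holds on $\{y\in B:H(y)\le b+\delta\}$. It also gives (3) between $z$ and the new center, and the two proofs above use (3) only for such pairs.

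### 3.3 Solving the multiobjective problem

**Algorithm 2.** Lazy bundle method for problem (1)

Step 1: (*Initialization*) Set $\hat x=0$, $H_{\rm up}=0$ and $H_{\rm low}=-\min_i\kappa_i$.

Step 2: (*Stopping criterion*) If $H_{\rm up}-H_{\rm low}\le1$, stop and return $\hat x$.

Step 3: (*Level test*) Run Algorithm 1 with $\delta=(H_{\rm up}-H_{\rm low})/9$ and $b=H_{\rm low}+3\delta$.

Step 4: (*Update*) If it reports $H^*>b$, set $H_{\rm low}=b$. Otherwise set $\hat x=\bar x$ and $H_{\rm up}=b+3\delta$. Go to Step 2.

**Theorem 3.4.** *Let all $\kappa_i\ge1$. With either rule, Algorithm 2 returns a solution of (1), which is either the starting point or strictly better in every objective. Including the call at the starting point, objective $i$ is called at most*
$$250\kappa_i+\nu_i\quad\text{times, where}\quad\nu_i\ge0,\qquad\sum_i\frac{\nu_i}{\kappa_i^2}\le300.$$
*With the barycenter rule, also $\sum_i\nu_i=O\big(n\log^2(2\kappa_{\max})\big)$.*

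*Proof.* The inequalities $H_{\rm low}\le H^*$ and $H(\hat x)\le H_{\rm up}\le0$ hold initially, and Theorem 3.3 preserves them. Each update multiplies $H_{\rm up}-H_{\rm low}$ by $2/3$. The output is therefore a solution by Lemma 2.2. If $\hat x$ has ever been updated, then $H(\hat x)\le H_{\rm up}<0$.

The values of $\delta$ form a geometric sequence with ratio $2/3$ in $(1/9,\ \min_i\kappa_i/9]$. Hence $\sum1/\delta\le27$, $\sum1/\delta^2\le146$ and $2+8\kappa_i/\delta\le9\kappa_i/\delta$. There are $O(\log(2\kappa_{\max}))$ level tests. Summing the bounds of Theorem 3.3 completes the proof. □

Algorithm 1 does not use the normalization $f_i(0)=0$. For arbitrary convex $\kappa$-Lipschitz functions we can start Algorithm 2 from $H_{\rm up}=H(0)$ and $H_{\rm low}=H(0)-\kappa$. It then finds $\hat x\in B$ with $H(\hat x)\le H^*+1$ within the same bounds. We call this task the *minimax problem*.

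## 4 Lower bounds

Throughout this section $m\ge2$, all $\kappa_i\ge3$, and $e$ denotes the first coordinate vector.

### 4.1 Combining search directions

One might hope to compute a descent direction for each objective and combine these directions once. Consider, at the origin of $\mathbb R^2$,
$$f_1(x)=x_1+2|x_2|,\qquad f_2(x)=x_2.$$
The subgradients $(1,0)$ and $(0,1)$ give the two steepest descent directions. The minimum norm point of their convex hull gives the direction $(-\frac12,-\frac12)$, along which $f_1$ increases. Yet $(-3,-1)$ is a common descent direction. Thus the conclusion of [18, Theorem 3.4] can fail at a point of nondifferentiability.

The instances below show that finding a common descent direction can itself require many calls. We say that a method is *stuck* on an instance if the objectives are positively homogeneous, $H^*<-1$, and the output $\hat x\in\mathbb R^n$ satisfies
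$$f_i(\hat x)>0\ \text{ for some }i,\qquad\text{or}\qquad f_i(\hat x)=0\ \text{ for all }i.$$
Such an output solves neither (1) nor the minimax problem. By homogeneity, it is not even a common descent direction at the origin.

### 4.2 Calls of one objective

The first bound adapts the classical construction of [16].

**Theorem 4.1.** *Let $N\ge0$ be an integer with $N+1<\kappa_j^2/36$ and $N+2\le n$. Every deterministic method that always calls $f_j$ at most $N$ times is stuck on some instance.*

*Proof.* Let $f_i(x)=-3e^Tx$ for $i\ne j$, and let
$$f_j(x)=\frac{\kappa_j}2\max_{s\le N+1}v_s^Tx+e^Tx.$$
Here the $v_s$ are the coordinate vectors with indices $2,\dots,N+2$, whose order and signs are chosen during the run.

At the $t$-th call of $f_j$, say at $x$, choose an unused coordinate in which $x$ has the largest absolute value. Let $v_t$ be that coordinate vector, with a sign such that $v_t^Tx\ge0$. No later piece exceeds $v_t^Tx$ at $x$. We can therefore return the true value and the gradient of the first active piece. Treat the output $\hat x$ as one more call, and then choose any remaining $v_s$ arbitrarily.

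Now $f_j(\hat x)\ge e^T\hat x$. If all objectives are nonpositive at $\hat x$, then $e^T\hat x=0$ and all of them vanish there. On the other hand, the point $\frac12e-\frac1{2\sqrt{N+1}}\sum_sv_s$ lies in $B$, and all objectives are smaller than $-1$ at it. □

### 4.3 Calls of many objectives

For the second bound we confine the answers to a shrinking sequence of subspaces. There may be far more calls than dimensions, so the new equations cannot be made orthogonal to all earlier trial points. We choose them at random and use the next lemma.

Let $T\ge1$ and $k$ be integers, and suppose that
$$\Lambda=\lceil\log_2(T+1)\rceil,\qquad q=8\Lambda,\qquad k\ge64\Lambda^2/\gamma^2.\tag{6}$$
Let $G_1,\dots,G_T$ be independent $k\times n$ sign matrices. For each $t$, let $P_t\subset\mathbb R^n$ be a subspace determined by $G_1,\dots,G_{t-1}$.

A *path* of length $t$ is a sequence $y_0=0,y_1,\dots,y_t$ with $y_s-y_{s-1}\in P_s$. These paths form a vector space $Y_t$. An index $t$ is *calm* if
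$$\dim P_{t-\ell+1}+\dots+\dim P_t\le q\ell\qquad\text{for }\ell=1,\dots,t.$$

**Lemma 4.2.** *With probability at least $1-\exp(-60)$, every path $y\in Y_T$ satisfies*
$$\sum_{t=1}^T\|G_ty_t\|^2\ge\frac k{16}\sum_{t\text{ calm}}\|y_t\|^2.$$

*Proof.* Define the quadratic forms
$$Q_t(y)=\sum_{s\le t}\|G_sy_s\|^2-\frac k{16}\sum_{s\le t,\ s\text{ calm}}\|y_s\|^2.$$
For $a\ge0$ and $\ell\ge1$ with $a+\ell\le T$, put
$$A_{a,\ell}=\{y_{a+1}:\ y\in Y_{a+1},\ \|y_{a+1}\|=1,\ Q_a(y)\le k\ell/4\}.$$
This set is determined by $G_1,\dots,G_a$. Condition on these matrices and apply (S1) to the next $\ell$ matrices, stacked together. Except with probability $2\exp(-\gamma^2k)$,
$$w(A_{a,\ell})\le\gamma\sqrt{k\ell}\quad\Longrightarrow\quad\sum_{s=a+1}^{a+\ell}\|G_sx\|^2\ge\frac{k\ell}4\ \text{ for all }x\in A_{a,\ell}.\tag{7}$$
There are at most $T^2\le4^\Lambda$ pairs $(a,\ell)$, and $2\cdot4^\Lambda\exp(-64\Lambda^2)\le\exp(-60)$. Assume from now on that (7) holds for all of them.

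We prove by induction that every $Q_t$ is positive semidefinite. We have $Q_0=0$, and $Q_t\ge Q_{t-1}$ if $t$ is not calm. Let $t$ be calm, and suppose that $Q_0,\dots,Q_{t-1}$ are positive semidefinite.

Put $a_j=t+1-2^{j+1}$, and let $J$ be the largest $j$ with $a_j\ge0$. Then $J+1\le\Lambda$ and $t<2^{J+2}$. We show for $j=J,J-1,\dots,0$ that
$$Q_{a_j}(y)+\sum_{s=a_j+1}^{a_j+2^j}\|G_sy_{a_j+1}\|^2\ge\frac{k2^j}4\|y_{a_j+1}\|^2\qquad\text{for all }y\in Y_{a_j+1}.\tag{8}$$
Since $a_0=t-1$, the case $j=0$ implies $Q_t\ge0$.

Fix $j$, suppose that (8) is known for all larger indices, and write $a=a_j$, $\ell=2^j$ and $\rho=k\ell/4$. On the subspace $P_1+\dots+P_{a+1}$ define
$$\bar Q(x)=\min\{Q_a(y):\ y\in Y_{a+1},\ y_{a+1}=x\}.$$
Since $Q_a\ge0$, this is a positive semidefinite quadratic form, and a minimizing path can be chosen linearly in $x$. Let $\alpha_1\le\alpha_2\le\cdots$ be the eigenvalues of $\bar Q$. As $t$ is calm, there are at most $qt<q2^{J+2}$ of them.

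Let $j<i\le J$, and consider the paths in $Y_{a+1}$ with $y_{a_i+1}=\dots=y_{a+1}$. As $t$ is calm, they form a subspace of codimension at most $q2^{i+1}$. We have $2^i\le a-a_i\le2^{i+1}$. Hence (8) for the index $i$ gives, on this subspace,
$$Q_a(y)\ge\Big(\frac{k2^i}4-\frac{k2^{i+1}}{16}\Big)\|y_{a+1}\|^2=\frac{k2^i}8\|y_{a+1}\|^2.$$
The eigenvectors of $\bar Q$ with eigenvalues below $k2^i/8$ lift to a space of minimizing paths that meets this subspace only at zero. Consequently
$$\alpha_r\ge k2^i/8\qquad\text{whenever }r>q2^{i+1}.$$
We group the indices into $r\le q2^{j+2}$ and the ranges $q2^{i+1}<r\le q2^{i+2}$. This gives
$$\sum_r\frac\rho{\rho+\alpha_r}\le q2^{j+2}+\sum_{i=j+1}^Jq2^{i+1}\,2^{j-i+1}\le4q\ell\Lambda.$$

The set $A_{a,\ell}$ lies in the ellipsoid $\{x:\|x\|^2+\bar Q(x)/\rho\le2\}$. The squared Gaussian width of an ellipsoid is at most the sum of its squared semiaxes. If $A_{a,\ell}$ is nonempty, then (6) gives
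$$w(A_{a,\ell})^2\le8q\ell\Lambda\le\gamma^2k\ell.$$
Thus the conclusion of (7) holds.

Now take $y\in Y_{a+1}$ with $\|y_{a+1}\|=1$. If $Q_a(y)>\rho$, then (8) is immediate. Otherwise $y_{a+1}\in A_{a,\ell}$, and (8) follows from (7) and $Q_a\ge0$. Homogeneity and $Q_a\ge0$ cover the remaining paths. This completes both inductions. □

**Theorem 4.3.** *There is an absolute constant $C_2\ge2$ with the following property. Let $I$ be a set of $p\ge8$ objectives with $\kappa_i\ge\kappa$ for $i\in I$. Let $T\ge1$ be an integer with*
$$\kappa\ge C_2T,\qquad n\ge C_2T\log_2^2(2T).$$
*Every deterministic method that always makes at most $\lfloor p/8\rfloor T$ calls in total to the objectives in $I$ is stuck on some instance. The other objectives may be called any number of times.*

*Proof.* Take $C_2=601/\gamma^2$, and put $h=\lfloor p/8\rfloor$ and $k=\lfloor n/(4T)\rfloor$. Then $4kT\le n\le8kT$. Since $\Lambda\le\log_2(2T)$, condition (6) holds.

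Let $G_1,\dots,G_{T+1}$ be independent sign matrices with $n$ columns. The first $T$ have $k$ rows each, and the last has $kT$ rows. Let $G$ be the matrix obtained by stacking them, and put
$$Z_0=\mathbb R^n,\qquad Z_t=\ker G_1\cap\dots\cap\ker G_t,\qquad Z=\ker G.$$

*The instance.* We construct subspaces $K_i\supset Z$ during the run and use
$$f_i(x)=\frac\kappa2\operatorname{dist}(x,K_i)-3e^Tx\quad(i\in I),\qquad f_i(x)=-3e^Tx\quad(i\notin I).$$
These functions are convex, positively homogeneous and $\kappa_i$-Lipschitz. At points of $K_i$ we use zero as the subgradient of the distance.

Divide the calls to $I$ into $T$ consecutive rounds of $h$ calls, the last rounds being short or empty if the method stops early. Suppose that $f_i$ is called at $x$ in round $t$. Let $S$ be the span of the vectors assigned to $i$ so far, initially $\{0\}$. Let $\pi$ be the orthogonal projection of $x$ onto $S+Z_{t-1}$. Assign to $i$ the shortest vector $v\in Z_{t-1}$ with $\pi-v\in S$, and answer as if $\pi$ were the projection of $x$ onto $K_i$.

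Let $P_{i,t}\subset Z_{t-1}$ be the span of the vectors assigned to $i$ in round $t$. At the end put
$$K_i=P_{i,1}+\dots+P_{i,T}+Z.$$
For each call we have $\pi\in K_i\subset S+Z_{t-1}$, so $\pi$ is indeed the projection of $x$ onto $K_i$. All answers are therefore correct for this instance. The same completion is possible at any stage, so the simulated run obeys the method's bound on calls and stops. Note that $P_{i,t}$ is determined by $G_1,\dots,G_{t-1}$, and that the output $\hat x$ does not depend on $G_{T+1}$.

*Choice of the matrices.* Call an ordered pair $(i,j)\in I^2$ *good* if the conclusion of Lemma 4.2 holds for the subspaces $P_t=P_{i,t}+P_{j,t}$. Let $W_i$ be the span of $\hat x$ and $P_{i,1},\dots,P_{i,T}$. We fix an outcome of the matrices with the following four properties.

1. At most $p^2/32$ ordered pairs are not good.
2. For all but at most $p/4$ indices $i\in I$, we have $\|G_{T+1}v\|\ge\frac12\sqrt{kT}\,\|v\|$ for all $v\in W_i$.
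3. $\|G\|\le\sqrt n/\gamma$.
4. The projection of $e$ onto $Z$ has norm at least $1/2$.

To see that such an outcome exists, we bound the failure probabilities. By Lemma 4.2 and Markov's inequality, property 1 fails with probability at most $32\exp(-60)$.

At most $p/8$ objectives in $I$ receive more than $T$ calls. For each of the others, the unit sphere of $W_i$ has width at most $\sqrt{T+1}\le\gamma\sqrt{kT}$. By (S1) and Markov's inequality, property 2 fails with probability at most $8\exp(-60)$. By (S2), property 3 fails with probability at most $2\exp(-n)$.

The columns of $G$ are exchangeable and its rank is at most $n/2$. Hence the squared norm of the projection of $e$ onto $Z^\perp$ has mean at most $1/2$, and property 4 fails with probability at most $2/3$. The four probabilities sum to less than $1$.

At the normalized projection of $e$ onto $Z$, every objective is at most $-3/2$. Thus $H^*<-1$.

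*Comparing two objectives.* Put $\eta=\max_{i\in I}\operatorname{dist}(\hat x,K_i)$, and let $u_i$ be the projection of $\hat x$ onto $K_i$. Write $u_i$ as a sum of vectors from $P_{i,1},\dots,P_{i,T}$ and $Z$. Let $y_{i,t}$ be the sum of its first $t$ terms. The later terms lie in $\ker G_t$, so
$$G_tu_i=G_ty_{i,t}\quad(t\le T),\qquad G_{T+1}u_i=G_{T+1}y_{i,T}.$$
Since $\|u_i-u_j\|\le2\eta$, property 3 gives for every good pair
$$\sum_{t\text{ calm for }(i,j)}\|y_{i,t}-y_{j,t}\|^2\le\frac{16}k\|G(u_i-u_j)\|^2\le\frac{512\,T\eta^2}{\gamma^2}.\tag{9}$$

Call $i\in I$ *quiet* at $t$ if, for every $\ell\le t$, it receives at most $4\Lambda\ell$ calls in the rounds $t-\ell+1,\dots,t$. If $i$ and $j$ are both quiet at $t$, then $t$ is calm for $(i,j)$.

An objective that is not quiet at $t$ receives more than $2\Lambda2^r$ calls in the last $\min\{2^r,t\}$ rounds, for some $r\in\{0,\dots,\Lambda\}$. For each $r$ there are at most $h/(2\Lambda)$ such objectives. Hence at most $h$ objectives are not quiet at $t$.

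*Movement of the median.* Let $M_t$ be a median of the numbers $e^Ty_{i,t}$, $i\in I$, so that $M_0=0$. Suppose that $M_t>M_{t-1}$. At least $p/2$ indices $i$ satisfy $e^Ty_{i,t}\ge M_t$. At most $h$ objectives are called in round $t$, so at least $p/2-h$ indices $j$ satisfy $e^Ty_{j,t}\le M_{t-1}$.

Discard the objectives that are not quiet at $t$ and the pairs that are not good. There remain at least
$$\Big(\frac p2-h\Big)\Big(\frac p2-2h\Big)-\frac{p^2}{32}\ge\frac{p^2}{16}$$
good pairs for which $t$ is calm and $\|y_{i,t}-y_{j,t}\|\ge M_t-M_{t-1}$. Summing (9) over all good pairs gives
$$\sum_{t=1}^T\max\{M_t-M_{t-1},0\}^2\le\frac{8192\,T\eta^2}{\gamma^2}.$$
By the Cauchy–Schwarz inequality, $M_T\le91\,T\eta/\gamma$.

*The output.* Some index $i$ satisfies both $e^Ty_{i,T}\le M_T$ and the inequality in property 2. Since $\hat x-y_{i,T}\in W_i$,
$$\|\hat x-y_{i,T}\|\le\frac2{\sqrt{kT}}\|G_{T+1}(\hat x-u_i)\|\le\frac{6\eta}\gamma.$$
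Therefore $e^T\hat x\le100\,T\eta/\gamma$. If all objectives are nonpositive at $\hat x$, then
$$\kappa\eta\le6e^T\hat x\le600\,T\eta/\gamma.$$
As $\kappa>600\,T/\gamma$, this forces $\eta=0$ and $e^T\hat x=0$. All objectives then vanish at $\hat x$, so the method is stuck. □

Theorems 4.1 and 4.3 place no restriction on the calls of the remaining objectives. In high dimension, neither the quadratic nor the linear terms of Theorem 3.4 can therefore be avoided by moving work to other objectives.

### 4.4 The optimal number of calls

Let $N(m,n,\kappa)$ be the least worst-case total number of calls of a deterministic method that solves every instance of (1) with $\kappa_1=\dots=\kappa_m=\kappa$.

**Theorem 4.4.** *There are absolute constants $c,C>0$ such that for all $m\ge2$, $n\ge1$ and $\kappa\ge3$,*
$$N(m,n,\kappa)\ge c\Big(m\min\Big\{\kappa,\frac n{\log_2^2\kappa}\Big\}+\min\{\kappa^2,n\}\Big),$$
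$$N(m,n,\kappa)\le C\min\big\{m\kappa+\kappa^2,\ \ m\kappa+n\log_2^2\kappa,\ \ mn\log_2\kappa\big\}.$$
*In particular,*
$$N(m,n,\kappa)=\Theta(m\kappa+\kappa^2)\qquad\text{for }n\ge\kappa^2.$$
*In every dimension, $N(m,n,\kappa)$ is within a factor $O(\log^2\kappa)$ of $m\min\{\kappa,n\}+\min\{\kappa^2,n\}$. The same statements hold for the minimax problem.*

*Proof.* The first two upper bounds follow from Theorem 3.4. For the third, apply the center of gravity method [16] to $H$ and return the best point evaluated, including the origin. This takes $O(n\log\kappa)$ evaluations of $H$, each costing $m$ calls, and Lemma 2.2 applies.

For the lower bound, first take $f_i(x)=-3e^Tx$ for all $i$. A correct output has $e^T\hat x\ge2/3$. If some objective were never called, we could replace it by $3e^Tx$ and make the same output incorrect. Thus $N\ge m$. Together with Theorem 4.1, this gives $N=\Omega(\min\{\kappa^2,n\})$.

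Now put $T=\lfloor C_2^{-1}\min\{\kappa,n/\log_2^2\kappa\}\rfloor$. If $T\ge1$ and $m\ge8$, Theorem 4.3 gives $N>\lfloor m/8\rfloor T$, which yields the first term of the lower bound. If $T=0$, that term is $O(m)$. If $m<8$, it is $O(\min\{\kappa^2,n\})$. Both cases are already covered.

The two consequences follow by comparing the bounds. The lower bound arguments apply without change to the minimax problem, and Section 3.3 gives its upper bounds. □

A method that calls all objectives at every trial point makes $m$ calls for each call of $f_j$. By Theorem 4.1 it needs $\Omega(m\kappa^2)$ calls when $n\ge\kappa^2$. Table 1 compares the three kinds of method.

Table 1: Number of calls for the minimax problem when $n\ge\kappa^2$

| Methods | Calls | Source |
|---|---|---|
| Deterministic, all objectives called together | $\Theta(m\kappa^2)$ | [16] |
| Deterministic, objectives called separately | $\Theta(m\kappa+\kappa^2)$ | Theorem 4.4 |
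| Randomized, objectives called separately | $O(m\kappa^{2/3}+\kappa^2)$ up to logarithms | [1] |

## 5 Conclusions

We have determined what deterministic methods can gain by calling nonsmooth convex objectives separately. For $n\ge\kappa^2$, the worst-case cost falls from order $m\kappa^2$ to order $m\kappa+\kappa^2$, and no further. The lazy bundle method attains this bound by sharing the cuts among the objectives and checking each objective only often enough to control an average. For $n\le\kappa$, separate calls save at most logarithmic factors over the center of gravity method.

The results concern function calls. The method needs bounds on the Lipschitz constants, and it performs $O(mn)$ arithmetic operations per step in addition to computing the center. We have not tested it numerically. It remains open to remove the logarithmic gaps for $n<\kappa^2$ and to obtain the same bounds without knowing the Lipschitz constants.
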